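\documentclass[10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\p}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Tch}{\mathcal{T}}
\newcommand{\Ont}{\mathfrak{O}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sf}{\Sigma_{\mathsf f}}
\newcommand{\Sb}{\Sigma_{\mathsf b}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\blk}{\mathit{blk}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
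\newcommand{\code}[1]{\ulcorner #1\urcorner}

\title{Capturing Decidable Query Entailment\\ with Forward and Backward Chaining on Threaded Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two standard methods for deciding conjunctive query entailment under existential rules are the chase and query rewriting. Entailment is known to remain decidable when a chase-terminating rule set is followed by a UCQ-rewritable one. We prove a converse: \emph{every} rule set with decidable query entailment can be replaced by such a pair over additional predicates, provided that queries are \emph{threaded}, i.e., their atoms are linked into a list by two extra arguments. Threading takes linear time and does not depend on the rules, and the result fails without it. The theorem holds for every decidable entailment relation that is preserved under database homomorphisms and under generalising the terms of a query. At its core, we show that the combined approach is complete for these relations: a single terminating chase yields a finite structure on which every query is answered by a computable, data-independent conjunctive query. For queries of bounded arity, we determine exactly when this translation can be made polynomial.
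\end{abstract}

\section{Introduction}

The basic reasoning task in ontology-mediated querying is to decide whether a database and a logical theory entail a conjunctive query (CQ). For \emph{existential rules} this is undecidable \cite{BV81}, and much of the research on them looks for rule sets that escape undecidability.

Two algorithms dominate this research. \emph{Forward chaining}, or the chase, extends the database without looking at the query. \emph{Backward chaining} rewrites the query into a union of CQs (UCQ) without looking at the database. Each decides entailment when it terminates. Baget et al.~\cite{BLMS11} showed that they also compose: if the rules split into a chase-terminating part and a rewritable part that does not feed back into it, one can chase with the former and rewrite with the latter. Many decidable rule sets have no such split. They are handled by other arguments, such as bounded treewidth \cite{BLMS11,CGK13}.

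For one query at a time, expressivity is well understood. Existential rules express exactly the recursively enumerable homomorphism-closed queries \cite{RT15}, and Bourgaux et al.~\cite{BCKRT21} proved that chase-terminating rules express exactly the decidable ones. They also point out that their rule set changes with the query, and that in general no terminating rule set serves all CQs of a given ontology. An ontology, however, is written before its queries are known, and decidability results for rules concern all CQs at once. This leads to the following question:

\smallskip
\noindent\emph{Do forward and backward chaining suffice for every ontology with decidable query entailment?}
\smallskip

There is reason for doubt. An arbitrary decision procedure sees the database and the query together. Each of our two algorithms sees only one of them, and their results meet in a single UCQ evaluation. In fact, if queries must stay untouched, the answer is negative, by a theorem of Larroque et al.~\cite{LOT}. We find that this obstacle disappears once the rules can see the order in which the atoms of a query are written. The \emph{threaded} form of $\p E(x,y)\wedge\p E(y,x)$, for example, is
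\[
\p{First}(p_0)\wedge\p E^\sharp(p_0,p_1,x,y)\wedge\p E^\sharp(p_1,p_2,y,x)\wedge\p{Last}(p_2).
\]
Threading is the same for all ontologies, and no order is assumed on the data. Our main result is:

\smallskip
\noindent\emph{On threaded queries, a chase-terminating rule set followed by a UCQ-rewritable one can express every ontology with decidable query entailment.}
\smallskip

Here, an ontology is any entailment relation that is preserved under database homomorphisms and under generalising the terms of a query (Definition~\ref{def:ont}). This covers all sets of existential rules, with or without disjunction. The two rule sets use additional predicates, and they terminate on all databases and all CQs, respectively, including those that mention these predicates.

Section~\ref{sec:forward} shows that one terminating chase supports all queries of a decidable ontology, after a computable translation of CQs into CQs. Materialising a finite structure and translating queries to it is known as the \emph{combined approach}. It has been developed for particular description logics \cite{LTW09,KLTWZ10} and rule classes \cite{GMP14}; our result says that it is available for every decidable ontology. Sections~\ref{sec:backward} and~\ref{sec:main} show that the translation can itself be carried out by a rewritable rule set. Section~\ref{sec:poly} characterises the ontologies with a polynomial-time translation for queries of bounded arity, and Section~\ref{sec:limits} shows that threading and both phases are needed. The closest earlier characterisations that cover all queries at once concern recursively enumerable ontologies \cite{ZZY16,Zhang21}, where nothing has to terminate.

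\section{Preliminaries}

\paragraph*{Databases, Rules, and Queries}
We use disjoint countably infinite sets of \emph{variables} and \emph{elements}, where the elements include $\N$. A \emph{schema} is a finite set of predicates. A \emph{fact} is an atom over elements, an \emph{instance} is a set of facts, and a \emph{database} is a finite instance. We write $\dom(\I)$ for the elements of $\I$. A \emph{homomorphism} $h:\I\to\J$ is any map on $\dom(\I)$ with $h(\I)\subseteq\J$. A \emph{rule} has the form $\beta\to\exists\vec z.\,\eta$, where the body $\beta$ (possibly empty) and the head $\eta$ are conjunctions of atoms over variables, and all variables of $\eta$ occur in $\beta$ or $\vec z$. Rule sets are finite. For a unary predicate $\p P$, we abbreviate $\bigwedge_{x\in\vec x}\p P(x)$ by $\p P(\vec x)$.

A \emph{query} is a non-empty list of atoms over variables and elements. A \emph{match} in $\I$ is an assignment to its variables that turns all atoms into facts of $\I$. We write $\Sigma,\D\models q$ if $q$ has a match in every instance that contains $\D$ and satisfies $\Sigma$. A \emph{CQ} $u(\vec x)$ is a query without elements, together with a list $\vec x$ of distinct variables of $u$, its \emph{answer variables}. Their number is the \emph{arity} of $u$. We identify CQs that differ only in the names of variables.

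\paragraph*{Forward and Backward Chaining}
A rule is \emph{applicable} to a match of its body if the match does not extend to the head. Applying it adds the head, with fresh elements (\emph{nulls}) for $\vec z$. A \emph{chase} is a sequence of applications, starting from a database, in which no match stays applicable forever. Its \emph{result} is the union of its instances. The result satisfies the rules and maps into every instance that contains the database and satisfies them, fixing the database. So it has a match for exactly the entailed queries \cite{DNR08}. A rule set is \emph{chase-terminating} if every chase from every database is finite.

A rule set $\Sigma$ is \emph{UCQ-rewritable} if for every CQ $u(\vec x)$ there is a UCQ, which may equate answer variables, whose answers on any database $\D$ are the tuples $\vec a$ with $\Sigma,\D\models u(\vec a)$. Such a UCQ can then be computed by backward chaining \cite{KLMT15}. The next criterion follows by taking the disjunction of all small databases that entail the query.

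\begin{fact}\label{fact:small}
$\Sigma$ is UCQ-rewritable if, whenever $\Sigma,\D\models q$, we have $\Sigma,\D'\models q$ for some $\D'\subseteq\D$ whose size is bounded by a function of the length of $q$.
\end{fact}

\begin{definition}
A \emph{two-phase program} is a pair $\langle\Sf,\Sb\rangle$ of rule sets such that $\Sf$ is chase-terminating, $\Sb$ is UCQ-rewritable, and no head predicate of $\Sb$ occurs in a body of $\Sf$.
\end{definition}

Applying $\Sb$ never creates new matches for the bodies of $\Sf$, which gives the following \cite{BLMS11}.

\begin{fact}\label{fact:two}
Let $\langle\Sf,\Sb\rangle$ be a two-phase program and $\mathcal C$ a chase result of $\Sf$ and $\D$. For every query $q$ with elements from $\dom(\D)$, we have $\Sf\cup\Sb,\D\models q$ iff $\Sb,\mathcal C\models q$. In particular, this is decidable.
\end{fact}

\paragraph*{Abstract Ontologies and Threading}
We fix a data schema $\Sch$ and a query schema $\Tch$. All predicates that we introduce lie outside both. The next notion is a variant of the one in \cite{ZZY16}.

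\begin{definition}\label{def:ont}
An \emph{ontology} is a set $\Ont$ of pairs $(\D,q)$, where $\D$ is a database over $\Sch$ and $q$ is a query over $\Tch$ with elements from $\dom(\D)$, such that:
\begin{enumerate}
\item[(O1)] if $(\D,q)\in\Ont$ and $h:\D\to\D'$ is a homomorphism, then $(\D',h(q))\in\Ont$;
\item[(O2)] if $(\D,\sigma(q))\in\Ont$, where $\sigma$ replaces variables by variables or elements of $\D$, then $(\D,q)\in\Ont$.
\end{enumerate}
\end{definition}

Entailment under any rule set is an ontology. So is entailment under any constant-free first-order theory, read without the unique name assumption. We do not require closure under conjunction or under reordering of atoms.

\begin{definition}
For $q=\p R_1(\vec t_1),\dots,\p R_m(\vec t_m)$ and fresh variables $p_0,\dots,p_m$, the \emph{threaded query} $q^\sharp$ is
\[
\p{First}(p_0),\ \p R_1^\sharp(p_0,p_1,\vec t_1),\ \dots,\ \p R_m^\sharp(p_{m-1},p_m,\vec t_m),\ \p{Last}(p_m).
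\]
A rule set $\Sigma$ \emph{expresses} $\Ont$ if $(\D,q)\in\Ont$ is equivalent to $\Sigma,\D\models q^\sharp$, for all $\D$ and $q$ as in Definition~\ref{def:ont}. A two-phase program expresses $\Ont$ if $\Sf\cup\Sb$ does.
\end{definition}

Every set of pairs that is expressed by a rule set satisfies (O1) and (O2), so neither condition can be dropped.

\paragraph*{Words and Automata}
An \emph{alphabet} is a finite set of \emph{letters} with arities. A \emph{word} is a sequence of symbols $\gamma[\vec t\,]$, where the \emph{data} $\vec t$ are variables or elements, as many as the arity of $\gamma$. Erasing the data gives the \emph{shape} of the word. A letter of arity $k$ also serves as a predicate of arity $k+2$: the fact $\gamma(p,p',\vec a)$ is an \emph{edge} from $p$ to $p'$ with label $\gamma[\vec a]$. A \emph{walk} is a sequence of consecutive edges, and its label is a word. For a word $w$, the formula $w(p,p')$ describes a walk from $p$ to $p'$ with label $w$, using fresh variables for the inner nodes.

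An \emph{automaton} over an alphabet $\Delta$ is a database over $\Delta$ and the unary predicates $\p{Node}$, $\p{Dom}$, and $\p{Home}$, in which all ends of edges and all $\p{Home}$ elements are in $\p{Node}$, and all data are in $\p{Dom}$. It \emph{accepts} the labels of walks from a $\p{Home}$ element to a $\p{Home}$ element.

\section{One Terminating Chase for All Queries}\label{sec:forward}

In this section, $\Ont$ is a decidable ontology, and $\Delta$ consists of the letters $\p{inc}$ and $\p{ask}$ of arity $0$ and $\p{put}$ of arity $1$. We prove:

\begin{theorem}\label{thm:forward}
There are a chase-terminating rule set $\Sf$ and a computable map from CQs $u(\vec x)$ over $\Tch$ to non-empty words $W_u(\vec x)$ over $\Delta$, whose data are exactly the variables $\vec x$, with the following property. In every chase result of $\Sf$ and a database $\D$ over $\Sch$, the facts over $\Delta\cup\{\p{Node},\p{Dom},\p{Home}\}$ form an automaton $\A$ in which $\p{Dom}$ is $\dom(\D)$, and for all $u$ and all $\vec a$ over $\dom(\D)$,
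\[
(\D,u(\vec a))\in\Ont\quad\text{iff}\quad\A\text{ accepts }W_u(\vec a).
\]
The predicates of $\A$ occur in no body of $\Sf$.
\end{theorem}

The automaton will know the answers for queries that are small relative to $\D$, and the word will know them for databases that are small relative to $u$. A similar division underlies on-line embeddings into the homomorphism order \cite{HN05}. The difficulty is that rules cannot recognise a database as large. Arbitrarily large databases map into a small one, whose finite chase has to absorb all of their chases. The automaton will therefore accept too much beyond some point, and $W_u$ must be immune to this.

\paragraph{Tests}
A \emph{labelled database} is a database over $\Sch$ and further unary predicates $\p{Lab}_0,\p{Lab}_1,\dots$; we call their indices \emph{labels}. For $\vec a=a_1,\dots,a_k$ and $\lambda\in\N^k$, let $\D[\vec a,\lambda]=\D\cup\{\p{Lab}_{\lambda_j}(a_j)\mid 1\le j\le k\}$. Fix a computable bijection $f\mapsto\F_f$ from $\N$ to the labelled databases with elements in $\N$, such that $\F_0=\emptyset$, and write $\code{\cdot}$ for its inverse. For a CQ $u$, let $\code u$ be its normalised text, read as a binary number. We define classes $\B_e$ of labelled databases, called \emph{tests}:
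\begin{itemize}
\item For a $k$-ary CQ $u$, let $\E\in\B_{2\code u}$ if there are facts $\p{Lab}_1(a_1),\dots,\p{Lab}_k(a_k)$ in $\E$ with $(\E|_\Sch,u(\vec a))\in\Ont$, where $\E|_\Sch$ is the restriction to $\Sch$. The other tests with even index are empty.
\item Let $\E\in\B_{2f+1}$ if there is no homomorphism $\E\to\F_f$.
\end{itemize}
Each test is closed under homomorphisms, and $\E\in\B_e$ is decidable given $\E$ and $e$. A word calls a test by a \emph{block}
\[
\blk_{e,\lambda}(\vec x)=\p{inc}^{\lambda_1}\,\p{put}[x_1]\cdots\p{inc}^{\lambda_k}\,\p{put}[x_k]\ \p{inc}^e\,\p{ask}.
\]

\begin{lemma}\label{lem:eval}
For every computable $b:\N\to\N$ there is a chase-terminating $\Sf$, with no automaton predicate in a body, such that every chase on a database $\D$ over $\Sch$ produces an automaton $\A$ as follows. In $\A$, $\p{Dom}$ is $\dom(\D)$, and $\A$ is a union of automata $\A_X$ with disjoint nodes. Each $\A_X$ has one $\p{Home}$ element, in which all its $\p{ask}$ edges end, and its data lie in a set $\den X\subseteq\dom(\D)$. Moreover:
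\begin{enumerate}
\item[(a)] Some $\A_X$ accepts all blocks $\blk_{e,\lambda}(\vec a)$ with $\vec a$ over $\dom(\D)$ and $\D[\vec a,\lambda]\in\B_e$.
\item[(b)] If $\A_X$ accepts $\blk_{e,\lambda}(\vec a)$, and $e$ and all $\lambda_j$ are at most $b(|\den X|)$, then $\D_X[\vec a,\lambda]\in\B_e$. Here $\D_X$ consists of the facts of $\D$ whose elements all lie in $\den X$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:forward} from Lemma~\ref{lem:eval}]
Choose computable functions $m$ and $b$ such that:
\begin{enumerate}
\item[(T1)] $b(n)\ge n$, and $b(n)\ge2\code\F+1$ for all labelled databases $\F$ with elements and labels below $n$;
\item[(T2)] if $u$ has arity $k$ and $m(u)\le n$, then $b(n)\ge\max(2\code u,k)$.
\end{enumerate}
For instance, take the least $b$ with (T1), and $m(u)=\max(2\code u,k)$. A \emph{small pair} for a $k$-ary $u$ consists of a database $\F$ over $\Sch$ and a $k$-tuple $\pi$, both over the elements $\{0,\dots,m(u)-1\}$. It is a \emph{counterexample} if $(\F,u(\pi))\notin\Ont$. Let
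\[
W_u(\vec x)=\blk_{2\code u,(1,\dots,k)}(\vec x)\ \cdot\prod_{\text{counterexamples }(\F,\pi)}\blk_{2\code{\F[\pi,\pi]}+1,\,\pi}(\vec x).
\]
Then $\A$ accepts $W_u(\vec a)$ iff a single $\A_X$ accepts each of its blocks.

Suppose that $(\D,u(\vec a))\in\Ont$. The automaton in (a) accepts the first block. Consider a counterexample $(\F,\pi)$. All label facts of $\F[\pi,\pi]$ have the form $\p{Lab}_c(c)$. A homomorphism $\D[\vec a,\pi]\to\F[\pi,\pi]$ would thus map $\vec a$ to $\pi$, contradicting (O1). So the other blocks are accepted too.

Conversely, suppose that $\A_X$ accepts all blocks. Then $\vec a$ lies in $\den X$. Let $n=|\den X|$. If $n\ge m(u)$, then (b) applies to the first block by (T2). It gives $(\D_X,u(\vec a))\in\Ont$, and (O1) finishes this case. If $n<m(u)$, take a bijection $h:\den X\to\{0,\dots,n-1\}$ and consider the small pair $(\F,\pi)=(h(\D_X),h(\vec a))$. If it were a counterexample, (b) would apply to its block by (T1), and there would be no homomorphism $\D_X[\vec a,\pi]\to\F[\pi,\pi]$. But $h$ is one. Hence $(\F,u(\pi))\in\Ont$, and (O1) for $h^{-1}$ gives $(\D,u(\vec a))\in\Ont$.
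\end{proof}

We prove Lemma~\ref{lem:eval} with $\Sf=\Sigma_1\cup\Sigma_2\cup\Sigma_3$. The set $\Sigma_1$ creates the subsets of the domain, $\Sigma_2$ equips each of them with a finite piece of arithmetic, and $\Sigma_3$ evaluates the tests and builds the automaton.

\paragraph{$\Sigma_1$: Sets}
Figure~\ref{fig:sets} shows the set construction of Kr\"otzsch et al.~\cite{KMR19}, which is also used in \cite{BCKRT21}. Let $\Sigma_1$ consist of these rules for a unary predicate $\p{Item}$, and of the rules $\p R(\vec x)\to\p{Item}(\vec x)\wedge\p{Dom}(\vec x)$ for all $\p R\in\Sch$ of positive arity.

\begin{figure}[ht]
\begin{align}
&\to\exists s.\,\p{Empty}(s)\wedge\p{Set}(s)\label{r:root}\\
\p{Set}(s)\wedge\p{Item}(\iota)&\to\exists s'.\,\p{Ins}(\iota,s,s')\wedge\p{Sub}(s',s')\label{r:ins}\\
\p{Ins}(\iota,s_0,s_1)\wedge\p{Sub}(s_1,s)&\to\p{Ins}(\iota,s,s)\wedge\p{Sub}(s_0,s)\label{r:copy}\\
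\p{Empty}(s_0)\wedge\p{Sub}(s_0,s)&\to\p{Set}(s)
\end{align}
\caption{Building sets of items, where $\iota$ is a list of variables that matches the arity of $\p{Item}$.}\label{fig:sets}
\end{figure}

\begin{lemma}\label{lem:sets}
Consider a chase with finitely many items in which only the rules of Figure~\ref{fig:sets} derive $\p{Empty}$, $\p{Set}$, $\p{Ins}$, and $\p{Sub}$. These rules create finitely many nulls. If the database does not use these four predicates, then each $s$ with $\p{Set}(s)$ in the result denotes a set $\den s$ of items, such that:
\begin{itemize}
\item $\p{Empty}$ holds for one $s$, it denotes $\emptyset$, and every $s'$ is reached from it by $|\den{s'}|$ steps along $\p{Ins}$;
\item $\p{Ins}(\iota,s,s')$ implies $\den{s'}=\den s\cup\{\iota\}$, and such an $s'$ exists for every $s$ and item $\iota$;
\item $\p{Ins}(\iota,s,s)$ holds iff $\iota\in\den s$.
\end{itemize}
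\end{lemma}
\begin{proof}
A null $s$ created by \eqref{r:ins} has a parent and an item. Its \emph{lineage} consists of $s$, its parent, and so on, as long as these were created by \eqref{r:ins}. No member of the lineage satisfies $\p{Empty}$, and the only $\p{Ins}$ facts that end in a member are loops and the fact it was created with. To derive $\p{Set}(s)$, rule \eqref{r:copy} must therefore be applied along the whole lineage. This adds $\p{Ins}(\iota,s,s)$ for all items $\iota$ of the lineage, so \eqref{r:ins} is not applicable to $s$ and these items. Hence the items of a lineage are distinct. Each element has at most one child per item, and lineages start at database elements or at the null of \eqref{r:root}. This proves finiteness. For the second claim, let $\den s$ be the set of items of the lineage of $s$; the properties follow by inspecting the rules.
\end{proof}

\paragraph{$\Sigma_2$: Numbers}
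We need the following computable functions, with $\p R\in\Sch$:
\[
\mathit{add}_{\p R}(f,\vec c)=\code{\F_f\cup\{\p R(\vec c)\}},\qquad
\mathit{lab}(f,c,l)=\code{\F_f\cup\{\p{Lab}_l(c)\}},\qquad
\mathit{test}(f,e)=\begin{cases}0&\text{if }\F_f\in\B_e,\\1&\text{otherwise.}\end{cases}
\]
Let $\nu(n)$ be the maximum of $n$, $b(n)$, and the codes of all labelled databases with elements below $n$ and labels at most $b(n)$.

Take a deterministic register machine $H$ with increment and test-and-decrement instructions that works as follows. It starts in state $s_0$ with all registers zero, and it runs through $r_1=0,1,2,\dots$ in its first register. For each function $g$ above and each argument tuple $\vec\imath$ with maximum $r_1$, it places $\vec\imath$ and $g(\vec\imath)$ in designated further registers and visits a state $\mathit{out}_g$. It visits $\mathit{out}_g$ at no other time. Before it increments $r_1$, it increments its second register $r_2$ if $\nu(r_2)<r_1$. No instruction decrements $r_1$ or $r_2$ (the machine computes with separate copies). Thus $r_2$ tends to infinity, and $r_2>n$ implies $r_1>\nu(n)$.

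\begin{figure}[ht]
\begin{align}
\p{Set}(X)&\to\exists c.\,\p{Zero}(X,c)\label{r:zero}\\
\p{Zero}(X,c)&\to\p{Wit}(c,c,c)\\
\p{Succ}(c_0,c)&\to\p{Wit}(c,c,c)\\
\p{Succ}(y_0,y)\wedge\p{Wit}(c,y,c)&\to\p{Wit}(c,y_0,c)\label{r:down}\\
\p{Zero}(X,y)\wedge\p{Wit}(c,y,c)&\to\p{Chk}(c,X)\\
\p{Chk}(c,Y')\wedge\p{Ins}(x,Y,Y')&\to\p{Chk}(c,Y)\label{r:chk}\\
\p{Chk}(c,Y)\wedge\p{Empty}(Y)&\to\exists y,c'.\,\p{Wit}(c,y,c')\wedge\p{Stop}(y)\label{r:grow}\\
\p{Wit}(c,y,c')\wedge\p{Stop}(y)&\to\p{Succ}(c,c')\label{r:succ}\\[1ex]
\p{Zero}(X,c)&\to\p{Rem}(X,c)\wedge\p{Conf}_{s_0}(c,c,\dots,c)\label{r:init}\\
\p{Rem}(Y',c)\wedge\p{Ins}(x,Y,Y')\wedge\p{Succ}(c,c')&\to\p{Rem}(Y,c')\\
\p{Rem}(Y,c)\wedge\p{Empty}(Y)\wedge\p{Succ}(c,c')&\to\p{Big}(c')\\
\p{Big}(c)\wedge\p{Succ}(c,c')&\to\p{Big}(c')\label{r:big}\\[1ex]
\p{Conf}_s(y,\vec r)\wedge\p{Succ}(y,y')\wedge\p{Succ}(r_j,r')&\to\p{Conf}_{s'}(y',\vec r[j\mapsto r'])\label{r:hinc}\\
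\p{Conf}_s(y,\vec r)\wedge\p{Succ}(y,y')\wedge\p{Succ}(r',r_j)&\to\p{Conf}_{s'}(y',\vec r[j\mapsto r'])\label{r:hdec}\\
\p{Conf}_s(y,\vec r)\wedge\p{Succ}(y,y')\wedge\p{Zero}(X,r_j)&\to\p{Conf}_{s'}(y',\vec r)\label{r:hzero}\\
\p{Conf}_s(y,\vec r)\wedge\p{Big}(r_2)&\to\p{Stop}(y)\label{r:stop}\\
\p{Conf}_{\mathit{out}_g}(y,\vec r[1\mapsto r_j])&\to\p{Val}_g(\vec r_g)\label{r:val}
\end{align}
\caption{The rule set $\Sigma_2$. Rules \eqref{r:hinc}, \eqref{r:hdec}, and \eqref{r:hzero} are instantiated for the transitions of $H$ from $s$ to $s'$ that increment $r_j$, decrement it, and find it zero, respectively. Rule \eqref{r:stop} is instantiated for all states. In \eqref{r:val}, $\vec r_g$ lists the argument registers and the value register of $g$, and $r_j$ is any of the argument registers.}\label{fig:num}
\end{figure}

The rules in Figure~\ref{fig:num} grow a chain of numbers for each set $X$ and simulate $H$ on it. The first argument of $\p{Conf}_s$ is the time, and $\p{Wit}(c,y,c)$ says that $y\le c$. Once $\p{Stop}(y)$ is derived, the head of \eqref{r:grow} is satisfied by $c'=c$ for all $c\ge y$, and the chain ends in a loop. This is a local form of the emergency brake of \cite{KMR19,BCKRT21}, which leaves the numbers below $y$ intact.

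\begin{lemma}\label{lem:term}
In every chase of $\Sf$, on any database, the rules of $\Sigma_2$ create finitely many nulls.
\end{lemma}
\begin{proof}
The rules of $\Sigma_3$ below derive no predicate of $\Sigma_1\cup\Sigma_2$. By Lemma~\ref{lem:sets}, rule \eqref{r:zero} is applied finitely often. Rule \eqref{r:grow} is applied at most once for each $c$, and never for a null that it created for $y$. If it is applied infinitely often, there are thus nulls $c_1,c_2,\dots$, all created for $c'$, such that $c_{j+1}$ is created from $c_j$.

Since $c_1$ is a null, the fact $\p{Chk}(c_1,Y)$ used for $c_2$ was derived by the rules. Tracing this derivation through \eqref{r:down}--\eqref{r:chk} gives a fact $\p{Zero}(X,d_0)$, a $\p{Succ}$ path from $d_0$ to $c_1$, and an $\p{Ins}$ path of some length $n$ from an $\p{Empty}$ element to $X$. So the chase result contains an infinite $\p{Succ}$ path $d_0,d_1,\dots$ that ends in $c_1,c_2,\dots$. The result satisfies all rules. It therefore contains $\p{Big}(d_i)$ for all $i>n$, and the image of the run of $H$ under $i\mapsto d_i$. As $r_2$ tends to infinity, some $\p{Stop}(c_i)$ is derived.

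Choose $j>i$ such that $c_j$ is created after this step. No $c_l$ occurs in $\p{Zero}$, and the only $\p{Succ}$ facts that end in $c_l$ are loops and the fact from the element that $c_l$ was created from. Hence $\p{Wit}(c_j,c_i,c_j)$ is derived before any fact $\p{Chk}(c_j,Y)$. Together with $\p{Stop}(c_i)$, it satisfies the head of \eqref{r:grow}. So $c_{j+1}$ is never created, a contradiction.
\end{proof}

Now let the database be over $\Sch$. For each set $X$, rules \eqref{r:zero} and \eqref{r:grow} create one chain of nulls. We call them the \emph{numbers of $X$} and write them as $0,\dots,N$. Each fact over $\p{Succ}$, $\p{Conf}_s$, or $\p{Val}_g$ contains numbers of a single $X$. For $i\in\N$, let $\overline{i}=\min(i,N)$.

\begin{lemma}\label{lem:num}
Let $n=|\den X|$. The numbers of $X$ satisfy the following in the chase result.
\begin{enumerate}
\item $\p{Succ}(\overline i,\overline{i+1})$ holds for all $i\in\N$. Every $\p{Succ}$ fact has the form $\p{Succ}(i,i+1)$ or is a loop at a number above $\nu(n)$. In particular, $N>\nu(n)$.
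\item $\p{Big}(i)$ holds iff $i>n$.
\item $\p{Val}_g(\overline{i_1},\dots,\overline{i_k},\overline{g(\vec\imath)})$ holds for all $\vec\imath\in\N^k$. If $\p{Val}_g(\vec\imath,o)$ holds and all $i_j\le\nu(n)$, then $o=g(\vec\imath)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau$ be the first time at which $r_2>n$ in the run of $H$. At this time $r_1>\nu(n)$. Registers never exceed the time, so $\tau>\nu(n)\ge n$. We show by induction on the chase that, for numbers of $X$:
\begin{enumerate}
\item[(i)] $\p{Succ}(i,i')$ implies $i'=i+1$ or $i'=i\ge\tau$;
\item[(ii)] $\p{Wit}(i,y,i)$ implies that $y$ is a number of $X$ with $y\le i$;
\item[(iii)] $\p{Rem}(Y,i)$ implies $|\den Y|+i\ge n$, and $\p{Big}(i)$ implies $i>n$;
\item[(iv)] if $\p{Conf}_s(y,\vec r)$ and $y<\tau$, then $(s,\vec r)$ is the configuration of $H$ at time $y$; if $y\ge\tau$, then $r_1>\nu(n)$;
\item[(v)] $\p{Stop}(y)$ implies $y\ge\tau$.
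\end{enumerate}
Claim (i) follows from (ii) and (v), while (ii) and (iii) follow from (i). For (iv), a step from a time $y<\tau$ involves only registers below $\tau$, so it is simulated exactly by (i). A step from $y\ge\tau$ decreases neither $y$ nor $r_1$. Claim (v) follows from (iii), (iv), and the choice of $\tau$.

The result contains $\p{Chk}(N,Y)$ for the empty set $Y$, and \eqref{r:grow} was not applied to $N$. Its head is thus satisfied with $c'=N$, which gives $\p{Succ}(N,N)$. With (i), this proves item~1. Item~2 follows from (iii) and rules \eqref{r:init}--\eqref{r:big}. By item~1, the result contains the image of the run of $H$ under $i\mapsto\overline i$, which gives the first half of item~3. For the second half, rule \eqref{r:val} requires $r_1$ to equal one of the arguments. So $r_1\le\nu(n)$, and the configuration is exact by (iv).
\end{proof}

\paragraph{$\Sigma_3$: Evaluating Tests}
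The set $\Sigma_3$ consists of the rule $\p{Item}(x)\wedge\p{Succ}(c,c')\to\p{Item}'(x,c)$, a primed copy of Figure~\ref{fig:sets} for these binary items, and Figure~\ref{fig:eval}. A primed set $t$ stores labels. A primed set $w$ colours elements by numbers, and $\p{Code}$ collects the image of the labelled database under this colouring. Rules cannot select an injective colouring, so $\p{Acc}$ demands that the test succeed for all colourings. This is the idea behind the removal of disjunction in \cite{BCKRT21}.

\begin{figure}[ht]
\begin{align}
\p{Zero}(X,f)\wedge\p{Set}'(w)\wedge\p{Set}'(t)&\to\p{Code}(w,t,f)\label{r:code0}\\
\textstyle\p{Code}(w,t,f)\wedge\p R(\vec x)\wedge\bigwedge_j(x_j,c_j)\in w\wedge\p{Val}_{\mathit{add}_{\p R}}(f,\vec c,f')&\to\p{Code}(w,t,f')\label{r:code1}\\
\p{Code}(w,t,f)\wedge(x,c)\in w\wedge(x,l)\in t\wedge\p{Val}_{\mathit{lab}}(f,c,l,f')&\to\p{Code}(w,t,f')\label{r:code2}\\
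\p{Code}(w,t,f)\wedge\p{Val}_{\mathit{test}}(f,e,o)\wedge\p{Zero}(X,o)&\to\p{Acc}(X,w,t,e)\label{r:leaf}\\
x\in X\wedge\p{Zero}(X,c)\wedge\p{Set}'(w)\wedge\p{Set}'(t)\wedge\p{Succ}(e,e')&\to\p{All}(X,w,t,e,x,c)\label{r:all0}\\
\p{All}(X,w,t,e,x,c)\wedge\p{Ins}'(x,c,w,w')\wedge\p{Acc}(X,w',t,e)\wedge\p{Succ}(c,c')&\to\p{All}(X,w,t,e,x,c')\label{r:all1}\\
\p{All}(X,w,t,e,x,c)\wedge\p{Big}(c)&\to\p{Acc}(X,w,t,e)\label{r:all2}\\[1ex]
\p{Set}(X)\wedge\p{Set}'(t)\wedge\p{Succ}(c,c')&\to\exists p.\,\p{St}(p,X,t,c)\wedge\p{Node}(p)\label{r:state}\\
\p{St}(p,X,t,c)\wedge\p{Empty}'(t)\wedge\p{Zero}(X,c)&\to\p{Home}(p)\\
\p{St}(p,X,t,c)\wedge\p{Succ}(c,c')\wedge\p{St}(p',X,t,c')&\to\p{inc}(p,p')\label{r:inc}\\
\p{St}(p,X,t,c)\wedge x\in X\wedge\p{Ins}'(x,c,t,t')\wedge\p{Zero}(X,o)\wedge\p{St}(p',X,t',o)&\to\p{put}(p,p',x)\\
\p{St}(p,X,t,e)\wedge\p{Empty}'(w)\wedge\p{Acc}(X,w,t,e)\wedge\p{Zero}(X,o)\wedge\p{St}(p',X,w,o)&\to\p{ask}(p,p')\label{r:ask}
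\end{align}
\caption{Rules of $\Sigma_3$, with \eqref{r:code1} instantiated for all $\p R\in\Sch$. We write $x\in X$ for $\p{Ins}(x,X,X)$ and $(x,c)\in w$ for $\p{Ins}'(x,c,w,w)$.}\label{fig:eval}
\end{figure}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
On any database, $\Sigma_1$ and $\Sigma_2$ create finitely many nulls by Lemmas~\ref{lem:sets} and~\ref{lem:term}. So there are finitely many primed items, finitely many primed sets, and finitely many applications of \eqref{r:state}. Hence $\Sf$ is chase-terminating.

Let $\D$ be over $\Sch$. Rule \eqref{r:state} creates one node for each triple $(X,t,c)$. Let $\A_X$ be the part of $\A$ on the nodes with first component $X$. The structural claims are immediate from \eqref{r:state}--\eqref{r:ask}. Fix $X$, let $n=|\den X|$, and let $w_\emptyset$ be the empty primed set. All numbers below are numbers of $X$. By Lemma~\ref{lem:num}, reading $\p{inc}^j$ from $(X,t,0)$ can lead to $(X,t,\overline j)$, and it leads nowhere else if $j\le\nu(n)$.

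(a) Choose $X$ with $\den X=\dom(\D)$, and let $\E=\D[\vec a,\lambda]\in\B_e$. The block without its last letter leads to a node $(X,t,\overline e)$ with $\den t=\{(a_j,\overline{\lambda_j})\mid1\le j\le k\}$. We show that $\p{Acc}(X,w,t,\overline e)$ holds whenever $\den w$ is the graph of a partial function $h$ from $\dom(\D)$ to $\{0,\dots,n\}$, by downward induction on $|\den w|$. If $h$ is total, then \eqref{r:code0}--\eqref{r:code2} derive $\p{Code}(w,t,\overline{\code{h(\E)}})$. As $h(\E)\in\B_e$, rule \eqref{r:leaf} applies. Otherwise, pick $x$ on which $h$ is undefined. The claim holds for the extensions of $w$ by $(x,0),\dots,(x,n)$, and $\p{Big}(n+1)$ holds, so \eqref{r:all0}--\eqref{r:all2} apply. The case $w=w_\emptyset$ provides the $\p{ask}$ edge.

(b) Since $b(n)\le\nu(n)$, acceptance yields $\p{Acc}(X,w_\emptyset,t,e)$ for some $t$ with $\den t=\{(a_j,\lambda_j)\mid 1\le j\le k\}$. Suppose that $\E=\D_X[\vec a,\lambda]\notin\B_e$, and take a bijection $h:\den X\to\{0,\dots,n-1\}$. No subset of $h(\E)$ is in $\B_e$, and all these subsets have codes at most $\nu(n)$. We show by induction on the chase that, for all $w$ with $\den w$ contained in the graph of $h$:
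\begin{enumerate}
\item[(i)] $\p{Code}(w,t,f)$, for a number $f$ of $X$, implies $\F_f\subseteq h(\E)$;
\item[(ii)] $\p{All}(X,w,t,e,x,c)$ implies $x\in\den X$ and $c\le h(x)$;
\item[(iii)] $\p{Acc}(X,w,t,e)$ is not derived.
\end{enumerate}
The $\p{Val}$ facts used in \eqref{r:code1}--\eqref{r:leaf} have arguments at most $\nu(n)$, so they are exact. This gives (i) and excludes \eqref{r:leaf}. In \eqref{r:all1}, the case $c=h(x)$ is excluded by (iii) for $w'$, which gives (ii). By (ii), rule \eqref{r:all2} does not apply, because $\p{Big}(c)$ requires $c>n$. This proves (iii), which is a contradiction for $w=w_\emptyset$.
\end{proof}

\section{Rewritable Rules from String Rewriting}\label{sec:backward}

Theorem~\ref{thm:forward} leaves the computation of $W_u$ to an outside algorithm. To hand it to backward chaining, we need rule sets that compute on words and are nevertheless rewritable for \emph{every} CQ.

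Let $\Gamma\supseteq\Delta$ be an alphabet that contains the \emph{input letters}: $\p R^\sharp$ for $\p R\in\Tch$, and two letters $\triangleright$ and $\triangleleft$ of arity $0$. A \emph{production} $\ell\Rightarrow r$ consists of non-empty words over $\Gamma$ whose data are variables, where all variables of $r$ occur in $\ell$. A production may be marked as \emph{discharging}; it then has exactly one variable $y$, which does not occur in $r$. A \emph{system} $P$ is a finite set of productions. It rewrites words by
\[
w_1\,\sigma(\ell)\,w_2\ \leadsto\ w_1\,\sigma(r)\,w_2,
\]
where $\sigma$ maps variables to variables or elements. For a discharging production, $\sigma(y)$ must be a variable that does not occur in the resulting word. We call $P$ \emph{terminating} if the ordinary string rewriting system formed by the shapes of its productions has no infinite derivation.

\begin{figure}[ht]
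\begin{align}
r(p,p')\wedge\p{Node}(p)\wedge\p{Node}(p')\wedge\p{Dom}(\vec x)&\to\exists\vec z.\,\ell(p,p')\wedge\p{Node}(\vec z)\label{r:prod}\\
r(p,p')\wedge\p{Node}(p)\wedge\p{Node}(p')&\to\exists\vec z,y.\,\ell(p,p')\wedge\p{Node}(\vec z)\wedge\p{Dom}(y)\label{r:dis}\\
\p{Node}(p)\wedge\p{Dom}(\vec x)&\to\exists z.\,\gamma(p,z,\vec x)\wedge\p{Node}(z)\label{r:out}\\
\p{Node}(p)\wedge\p{Dom}(\vec x)&\to\exists z.\,\gamma(z,p,\vec x)\wedge\p{Node}(z)\label{r:in}\\
&\to\exists z,y.\,\p{Hub}(z)\wedge\p{Node}(z)\wedge\p{Dom}(y)\label{r:hub}\\
\p{Hub}(z)\wedge\p{Dom}(\vec x)&\to\gamma(z,z,\vec x)\label{r:loop}\\
\p{Home}(p)\wedge{\triangleright}(p,p')&\to\p{First}(p')\label{r:first}\\
{\triangleleft}(p,p')\wedge\p{Home}(p')&\to\p{Last}(p)\label{r:last}
\end{align}
\caption{The rule set $\Sigma_P$. Rule \eqref{r:prod} is instantiated for each ordinary production with variables $\vec x$, and \eqref{r:dis} for each discharging one; $\vec z$ lists the inner nodes of $\ell(p,p')$. Rules \eqref{r:out}, \eqref{r:in}, and \eqref{r:loop} are instantiated for all $\gamma\in\Gamma$.}\label{fig:back}
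\end{figure}

Figure~\ref{fig:back} turns $P$ into a rule set $\Sigma_P$. Rule \eqref{r:prod} follows the familiar correspondence between path constraints and string rewriting \cite{AV99,BLMS11}. Rules \eqref{r:out}--\eqref{r:loop} make dangling paths and isolated cycles trivially true. Rules of this kind were used to obtain rewritability by Ostropolski-Nalewaja et al.~\cite{OMCR22}.

\begin{lemma}\label{lem:fus}
If $P$ is terminating, then $\Sigma_P$ is UCQ-rewritable.
\end{lemma}
\begin{proof}
We use Fact~\ref{fact:small}. Let $\Sigma_P,\D\models q$ for an arbitrary database $\D$ and query $q$. Since $\p{First}$ and $\p{Last}$ occur in no body, we can replace their derived facts in a match by the facts that they come from. This gives a chase prefix $\D=\I_0\subseteq\dots\subseteq\I_N$ of rules \eqref{r:prod}--\eqref{r:loop}, and $n\le2|q|$ facts of $\I_N$ that entail $q$ with $\Sigma_P$. Call the nulls created for $z$ or $\vec z$ by \eqref{r:prod}--\eqref{r:in} \emph{loose}. Loose elements occur only as ends of edges and in $\p{Node}$ facts.

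A \emph{support} in $\I_j$ consists of a list of walks in $\I_j$ and a set $K\subseteq\I_j$ of facts that are not edges, such that the set $\J$ of all their facts satisfies $\Sigma_P,\J\models q$. Its size is $|K|$ plus the total length of the walks. Empty walks are discarded. The $n$ facts above form a support in $\I_N$, with one walk per edge. We transform a support in $\I_j$ into one in $\I_{j-1}$, and then bound the size of the support in $\I_0$. To see that new facts $\J'$ entail $q$, it suffices to map $\J$ homomorphically into each instance that contains $\J'$ and satisfies $\Sigma_P$, fixing $\dom(\D)$.

\emph{The transformation.}
Call the nulls of step $j$ \emph{fresh}, and delete all facts about them from $K$. If no walk uses an edge added in step $j$, we are done, since the fresh nulls can be mapped to the witnesses of \eqref{r:hub}. Otherwise the step is \emph{active}. We add the unary facts of its body to $K$ and continue according to its rule.

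For \eqref{r:loop}, delete all occurrences of the loop, cutting the walks at these places. For \eqref{r:out} and \eqref{r:in}, the fresh node has only one edge in $\I_j$. This edge can occur only at an end of a walk, and we delete it. In both cases, the rule restores the edge.

For \eqref{r:prod} and \eqref{r:dis}, let $V_\ell$ and $V_r$ be the walks from $p$ to $p'$ in the head and the body. Every fresh node has exactly one incoming and one outgoing edge in $\I_j$. Trim edges from both ends of every walk until neither end is fresh or nothing is left. Only edges of $V_\ell$ are removed, and the remaining ones occur in complete traversals of $V_\ell$. There are three cases.
\begin{enumerate}
\item[(A)] Some walk contains a complete traversal. Replace all complete traversals by $V_r$. The rule restores $V_\ell$.
\item[(B)] There is no complete traversal, and some edge of $V_\ell$ was on no walk. Nothing more is needed. The part of $V_\ell$ before this edge is restored from $p$ by \eqref{r:out}, and the part after it from $p'$ by \eqref{r:in}. A fresh data value is mapped to the witness of \eqref{r:hub}.
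\item[(C)] There is no complete traversal, but every edge of $V_\ell$ was on some walk. The first edge of $V_\ell$ was then trimmed from the end of a walk, whose possibly empty remainder $V_1$ ends in $p$. The last edge was trimmed from the start of a walk, whose remainder $V_2$ starts in $p'$. If these are two different walks of the list, replace them by $V_1V_rV_2$. Otherwise, replace the one walk by the closed walk $Z=V_1V_r$. Either way, the rule restores $V_\ell$.
\end{enumerate}
A closed walk $Z$ from case (C) is processed further. If it visits an element that is not loose, rotate it to start and end there. Otherwise, if it shares a node with another walk, splice it into that walk. If neither applies, all its edges are derived, so their data are in $\p{Dom}$. Add these $\p{Dom}$ facts to $K$, and delete $Z$ and the $\p{Node}$ facts of its nodes. These nodes occur nowhere else in the support, so they can all be mapped to the hub of \eqref{r:hub}, which has the required loops by \eqref{r:loop}.

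\emph{The size.}
Count the ends of walks that lie at loose elements. There are at most $2n$ at first. Trimming moves only loose ends, and cutting creates ends only at $\p{Hub}$ elements, which are not loose. So the count never grows, and case (C) lowers it by at least two. Case (C) thus occurs at most $n$ times, and each occurrence increases the size at most linearly.

Consider a stretch of steps without case (C) that starts with a support of size $s$, and let $\omega$ be the concatenation of the shapes of its walks. Throughout the stretch, the shapes of the walks are disjoint factors of a string derived from $\omega$: deleting edges preserves this, and each replacement in (A) is one rewriting step on the string. Since $P$ is terminating, K\"onig's Lemma gives a bound $T(s)$ on the length of all derivations from strings of length at most $s$. So there are at most $T(s)$ replacements and at most $s+cT(s)$ deletions of edges, for a constant $c$ that depends on $P$. Each active step performs at least one of these operations and adds boundedly many facts to $K$. The other steps do not increase the size. The size after the stretch is therefore bounded by a function of $s$. As there are at most $n+1$ stretches, the size of the support in $\D$ is bounded by a function of $n$.
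\end{proof}

Next, we determine what $\Sigma_P$ does on automata. For $q=\p R_1(\vec t_1),\dots,\p R_m(\vec t_m)$, let $w_q={\triangleright}\,\p R_1^\sharp[\vec t_1]\cdots\p R_m^\sharp[\vec t_m]\,{\triangleleft}$. Call $P$ \emph{sequential} if no string derivable from the shape of any $w_q$ contains two disjoint occurrences of the shape of the left side of a discharging production.

\begin{lemma}\label{lem:sem}
Let $P$ be sequential, $\A$ an automaton over $\Delta$, and $q$ a query over $\Tch$ whose elements are in $\p{Dom}$ in $\A$. Then $\Sigma_P,\A\models q^\sharp$ iff $w_{\sigma(q)}\leadsto^*v$ for some word $v$ accepted by $\A$ and some $\sigma$ that replaces variables by variables or $\p{Dom}$ elements of $\A$.
\end{lemma}
\begin{proof}
By \eqref{r:first} and \eqref{r:last}, $q^\sharp$ is entailed iff a chase result has a walk between $\p{Home}$ elements whose label arises from $w_q$ by an assignment to its variables.

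(If.) Call a word \emph{realised} if some assignment of $\p{Dom}$ elements to its variables makes it the label of such a walk that stays within $\p{Node}$. The word $v$ is realised. If $w\leadsto w'$ is a step of the derivation and $w'$ is realised, then so is $w$. For an ordinary production, assign arbitrary $\p{Dom}$ elements to the variables missing from $w'$ and use \eqref{r:prod}; such elements exist by \eqref{r:hub}. For a discharging production, use \eqref{r:dis} and assign its witness to the discharged variable, which does not occur in $w'$. So $w_{\sigma(q)}$ is realised, and hence $w_q$ is.

(Only if.) Take such a walk in a finite chase prefix. Its data are $\p{Dom}$ elements of $\A$ or nulls. Regarding nulls as variables, its label is $w_{\sigma(q)}$ for a suitable $\sigma$. Now undo the chase steps, from last to first. Both ends of the walk are in $\A$, so it cannot use an edge just added by \eqref{r:out} or \eqref{r:in}. It never visits the hub, since no rule joins two components of the graph of edges. It uses the edges just added by \eqref{r:prod} or \eqref{r:dis} only in complete traversals of $V_\ell$, which we replace by $V_r$. Each replacement is a step $\leadsto$ on the label. For \eqref{r:dis}, this is because there is only one traversal by sequentiality, so that the fresh data value disappears. In the end, the walk lies in $\A$.
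\end{proof}

\section{Translating Queries by Rules}\label{sec:main}

It remains to compute the words of Theorem~\ref{thm:forward} with a terminating system. Say that $q$ \emph{fits} $(u,\vec t\,)$ if $q$ arises from the CQ $u(\vec x)$ by replacing $\vec x$ with $\vec t$, and the other variables with distinct variables outside $\vec t$.

\begin{lemma}\label{lem:system}
There is a terminating, sequential system $P$ such that, for all queries $q$ over $\Tch$ and words $v$ over $\Delta$, we have $w_q\leadsto^*v$ iff $v=W_u(\vec t\,)$ for some $(u,\vec t\,)$ that $q$ fits.
\end{lemma}

A direct simulation of a Turing machine need not terminate on malformed strings. We therefore make each of its steps consume fuel. The fuel comes from a machine that halts from \emph{every} configuration, an idea that goes back to Davis~\cite{Davis56}.

\begin{lemma}\label{lem:mortal}
For every computable $\theta:\N\to\N$ there is a deterministic two-counter machine that halts from every configuration and that leads from $(s_{\mathsf{run}},2^j,0)$ to a halting configuration $(s_{\mathsf{out}},m,0)$ with $m\ge\theta(j)$, for all $j$.
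\end{lemma}
\begin{proof}
Let $G(j,y)$ say that a fixed Turing machine for $\theta$ halts on $j$ within $y$ steps, with output at most $y$. This predicate is primitive recursive and, for each $j$, true for all large $y$. Consider the program ``repeat $y:=y+1$ until $G(j,y)$''. Evaluate $G$ by a loop program \cite{MR67} that first clears its scratch registers and leaves $j$ and $y$ unchanged. Compile this into a register machine in which every inner loop counts down a register that its body does not touch. By induction on the nesting of loops, the evaluation of $G$ finishes from every configuration. Afterwards, the machine works correctly on whatever values $j$ and $y$ have, so it halts.

Now store the registers in the first counter as $2^j3^y5^{\cdots}\cdots$, following Minsky~\cite{Minsky67}. Each instruction becomes a macro that multiplies or divides by a prime, using one loop that counts down the first counter and then one that counts down the second. Let each macro begin by halting if the first counter is zero. From any configuration, the machine halts or reaches the start of a macro with the second counter zero. Any positive first counter encodes some register contents, as further prime factors have no effect. So the machine always halts. On the intended input, it ends with $m\ge3^y\ge\theta(j)$.
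\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
\emph{A system without fuel.}
Write the configurations of a nondeterministic one-tape Turing machine as words with one head letter, and its transitions as productions. Tape letters may carry data, and the head carries at most one value. Productions can then insert and delete cells, and move, copy, and forget values. They can also require two values to be equal, by a repeated variable on the left, and discharge the value in the head. The machine does not branch on data; a failed check only blocks the run.

Let $w_q'$ be $w_q$ with primed copies of the input letters. We define a system $P_0$ over an alphabet $\Gamma_0\supseteq\Delta$ without input letters. It replaces $\triangleright'$ by an end marker and the head, and then does the following.
\begin{enumerate}
\item Guess one of the finitely many CQs $u(\vec x)$ with the same list of predicates as $q$.
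\item Check that positions with the same variable in $u$ carry equal values.
\item Keep one copy of the value of each variable of $u$, and forget all other data.
\item Discharge the values of the variables outside $\vec x$, one after the other.
\item Compute $W_u$, fill in the values $\vec t$ of $\vec x$, and delete everything else, the head last.
\end{enumerate}
Steps 2 and 4 succeed iff $q$ fits $(u,\vec t\,)$. Only the last word of a successful run is over $\Delta$. So $P_0$ has the required behaviour on $w_q'$. Ignoring data, its computation tree on $w_q'$ is finite and can be computed. Hence there is a computable $\theta$ such that all runs have at most $\theta(j)$ steps when $|w_q|<2^{j+1}$.

\emph{Adding fuel.}
Take the machine $M$ of Lemma~\ref{lem:mortal} for $\theta$. We write its configuration $(s,i,i')$ as $\langle\,\p a^i\,s\,\p b^{i'}\rangle$, with different letters on the two sides as in \cite{HL78}. We also use a loading state $s_{\mathsf{in}}$, a tally $\p I$, and a fuel letter $\p F$. All these letters are new and have arity $0$. The system $P$ has the following productions, where $\delta$ ranges over the input letters other than $\triangleright$, and $\gamma$ over $\Gamma_0$. Their data are passed on unchanged.
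\begin{align*}
&\text{(P1)}&&{\triangleright}\Rightarrow\langle\,s_{\mathsf{in}}\,\rangle\,\p I\,{\triangleright'},\qquad\delta\Rightarrow\p I\,\delta'\\
&\text{(P2)}&&\gamma\,\p I\Rightarrow\p I\,\gamma,\qquad\p F\,\gamma\Rightarrow\gamma\,\p F\\
&\text{(P3)}&&\p I\,\gamma\Rightarrow\gamma,\qquad\p F\,\gamma\Rightarrow\gamma\\
&\text{(P4)}&&s_{\mathsf{in}}\,\rangle\,\p I\Rightarrow\p a\,s_{\mathsf{in}}\,\rangle,\qquad s_{\mathsf{in}}\Rightarrow s_{\mathsf{run}}\\
&\text{(P5)}&&s\Rightarrow\p a\,s',\quad\p a\,s\Rightarrow s',\quad\langle\,s\Rightarrow\langle\,s',\quad s\Rightarrow s'\,\p b,\quad s\,\p b\Rightarrow s',\quad s\,\rangle\Rightarrow s'\,\rangle\\
&\text{(P6)}&&\p a\,s_{\mathsf{out}}\,\rangle\Rightarrow s_{\mathsf{out}}\,\rangle\,\p F,\qquad\langle\,s_{\mathsf{out}}\,\rangle\Rightarrow\p F\\
&\text{(P7)}&&\p F\,\ell\Rightarrow r\qquad\text{for each $\ell\Rightarrow r$ in $P_0$, discharging if that production is.}
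\end{align*}
The six forms in (P5) are instantiated for the transitions of $M$ from $s$ to $s'$ that increment the first counter, decrement it, or find it zero, and likewise for the second counter.

Erasing the new letters and priming the input letters turns each step of $P$ into a step of $P_0$ or into an equality. So $P$ derives no further words over $\Delta$. It is also sequential, since there is at most one Turing machine head. Conversely, let $2^j\le|w_q|<2^{j+1}$. Apply (P1) to all letters, erase all but $2^j$ tallies, move these to the left, load them, and run $M$. By (P6) we obtain $\p F^{m+1}w_q'$ with $m\ge\theta(j)$. To follow a run of $P_0$, erase the surplus fuel, and for each step move one $\p F$ to the place where it is needed.

\emph{Termination.}
Suppose that there is an infinite derivation from some string. No production creates an input letter, so (P1) is used finitely often. Afterwards, no $\p I$, no $s_{\mathsf{in}}$, and no additional state letter of $M$ is created. So (P4), the first production in (P3), and the second in (P6) are used finitely often. From then on, assign to each occurrence of a state the configuration formed with the maximal block of $\p a$'s to its left and the maximal block of $\p b$'s to its right. A step changes only the configuration of the state that it involves, if any. A step of (P5) acts on this configuration as a step of $M$, and the first production in (P6) shortens the block at a halting state. By Lemma~\ref{lem:mortal}, both occur finitely often. After that, no $\p F$ is created, so (P3) and (P7) are used finitely often. Only (P2) remains. It preserves length and only moves tallies to the left and fuel to the right past letters of $\Gamma_0$, which cannot go on forever.
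\end{proof}

We can now put the two phases together.

\begin{theorem}\label{thm:main}
For every ontology $\Ont$, the following are equivalent.
\begin{enumerate}
\item $\Ont$ is decidable.
\item There are a chase-terminating rule set $\Sigma$ and a computable map from CQs $u(\vec x)$ over $\Tch$ to CQs $u^*(\vec x)$ such that $(\D,u(\vec a))\in\Ont$ iff $\Sigma,\D\models u^*(\vec a)$, for all $\D$ over $\Sch$ and $\vec a$ over $\dom(\D)$.
\item $\Ont$ is expressed, on threaded queries, by a two-phase program.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 2 implies item 1 by running the chase, and item 3 implies it by Fact~\ref{fact:two}. Let $\Ont$ be decidable, and take $\Sf$ and $W_u$ from Theorem~\ref{thm:forward}. Item 2 holds with $\Sigma=\Sf$ and $u^*=\p{Home}(p)\wedge w(p,p')\wedge\p{Home}(p')$, where $w=W_u(\vec x)$.

For item 3, let $\Sb=\Sigma_P$ with $P$ from Lemma~\ref{lem:system}. It is UCQ-rewritable by Lemma~\ref{lem:fus}. It shares only the automaton predicates with $\Sf$, so $\langle\Sf,\Sb\rangle$ is a two-phase program. Let $\A$ be the automaton produced from $\D$. By Fact~\ref{fact:two}, $\Sf\cup\Sb,\D\models q^\sharp$ iff $\Sb,\A\models q^\sharp$. By Lemmas~\ref{lem:sem} and~\ref{lem:system}, this holds iff some $\sigma(q)$ fits some $(u,\vec t\,)$ such that $\A$ accepts $W_u(\vec t\,)$.

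In that case, $\vec t$ lies in $\dom(\D)$, because all answer variables occur in $W_u$. Theorem~\ref{thm:forward} gives $(\D,u(\vec t\,))\in\Ont$. As $u(\vec t\,)$ is $\sigma(q)$ up to the names of variables, (O2) gives $(\D,q)\in\Ont$. Conversely, if $(\D,q)\in\Ont$, let $\sigma$ be the identity, let $\vec t$ list the elements of $q$, and obtain $u$ by replacing them with answer variables.
\end{proof}

All constructions are effective, so both rule sets can be computed from a Turing machine that decides $\Ont$. For rule sets, we obtain the announced converse of Fact~\ref{fact:two}.

\begin{corollary}\label{cor:rules}
Query entailment under a rule set $\Sigma$ is decidable iff there is a two-phase program $\langle\Sf,\Sb\rangle$ such that $\Sigma,\D\models q$ is equivalent to $\Sf\cup\Sb,\D\models q^\sharp$, for all databases $\D$ and queries $q$ over the predicates of $\Sigma$.
\end{corollary}

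\section{Polynomial-Time Translations}\label{sec:poly}

The words $W_u$ are very long, whereas work on the combined approach aims at polynomial translations \cite{GMP14}. For queries of bounded arity, the only obstacle to this is the complexity of entailment in the size of the query.

\begin{theorem}\label{thm:poly}
Let $\Ont$ be a decidable ontology and $k\in\N$. For CQs of arity at most $k$, the following are equivalent.
\begin{enumerate}
\item Item 2 of Theorem~\ref{thm:main} holds with a map $u\mapsto u^*$ that is computable in polynomial time.
\item Some nondeterministic Turing machine accepts exactly the triples $(\D,u,\vec a)$ with $(\D,u(\vec a))\in\Ont$, in time $g(\D)\cdot|u|^c$, for a computable $g$ and a constant $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given item 1, run the chase and guess a match for $u^*(\vec a)$. For the converse, we modify Section~\ref{sec:forward} in three ways.

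First, we lower the threshold. Fix an algorithm that, in round $m=1,2,\dots$, lists all pairs $(\F,\pi)$ over $\{0,\dots,m-1\}$ with $|\pi|\le k$, and writes $g(\F)$ and $\code{\F[\pi,\pi]}$ in unary. Let $m(u)$ be the number of rounds that it completes in $|u|$ steps. For each $n$, the CQs with $m(u)\le n$ form a computable finite set, so there is a computable $b$ with (T1) and (T2). The blocks of all small pairs for $u$ now have polynomial total length.

Second, we write the index $2\code u$ in binary. Add doubling to the functions computed by $H$, and a letter $\p{dbl}$ whose edges are defined as in \eqref{r:inc}, with the $\p{Val}$ predicate for doubling in place of $\p{Succ}$. Replace $\p{inc}^{2\code u}$ by a word over $\p{inc}$ and $\p{dbl}$ of polynomial length that computes this number from $0$. No intermediate value exceeds the final one. By Lemma~\ref{lem:num}, both parts of Lemma~\ref{lem:eval} remain true for the new block.

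Third, we let the match find the counterexamples. Add a rule with empty body that creates two truth values $0$ and $1$, with unary predicates that identify them and a ternary relation for each type of 3-clause. Add rules that place an edge $\p{ask}'[0]$ next to each $\p{ask}$ edge, and an edge $\p{ask}'[1]$ from every node of $\A_X$ to its $\p{Home}$ element. None of this affects termination. The CQ $u^*$ describes a walk between $\p{Home}$ elements that reads the first block and then the block of \emph{every} small pair $(\F,\pi)$, with its last letter replaced by $\p{ask}'[z_{\F,\pi}]$ for a new variable $z_{\F,\pi}$. For each small pair, $u^*$ also contains the clauses of a 3-CNF over its own variables that is always satisfiable with $z_{\F,\pi}=0$, and is satisfiable with $z_{\F,\pi}=1$ iff $(\F,u(\pi))\in\Ont$. Since $g(\F)=O(|u|)$, the Cook--Levin construction yields this formula in polynomial time.

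A match can thus skip a test exactly if its pair is not a counterexample. So $u^*(\vec a)$ has a match iff some $\A_X$ accepts the first block and the blocks of all counterexamples, and the proof of Theorem~\ref{thm:forward} applies.
\end{proof}

\section{Limitations of Two-Phase Programs}\label{sec:limits}

Theorem~\ref{thm:main} uses threading and two phases, and none of these can be omitted. For threading, we rely on a theorem of Larroque et al.~\cite[Theorem~1]{LOT}: if the chase of a database with a UCQ-rewritable rule set contains arbitrarily large tournaments over a binary predicate $\p E$, then it contains a fact $\p E(a,a)$.

\begin{theorem}\label{thm:limits}
(i) Corollary~\ref{cor:rules} is false with $q$ in place of $q^\sharp$. (ii) Some decidable ontology is expressed by no chase-terminating rule set. (iii) Some decidable ontology is expressed by no UCQ-rewritable rule set.
\end{theorem}
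\begin{proof}
(i) Let $\Sigma$ consist of $\p E(x,y)\to\exists z.\,\p E(y,z)$ and transitivity of $\p E$. A query is entailed iff it has a match in the transitive closure of the database, extended by an infinite ray at every element with an incoming edge. For a query with $m$ variables, the rays can be cut at length $m$, so entailment is decidable. From $\D=\{\p E(a,b)\}$, all finite transitive tournaments are entailed, but $\p E(x,x)$ is not. If a two-phase program had the same entailments, then so would $\Sb$ on the finite chase result of $\Sf$ and $\D$. This contradicts the cited theorem.

(ii) Let $\Tch$ consist of two nullary predicates, and let $(\D,q)\in\Ont$ iff the list $q$ belongs to a fixed decidable language outside NP. With a chase-terminating rule set, the entailments of a fixed database are in NP.

(iii) Let $\Sch=\{\p E\}$, and let $(\D,q)\in\Ont$ iff $\D$ has a directed cycle. There are arbitrarily large minimal databases with this property, so it is not defined by a UCQ.
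\end{proof}

\section{Discussion and Conclusion}

We have shown that an ontology is decidable exactly if, on threaded queries, it can be evaluated by a terminating chase followed by terminating query rewriting. The reason for decidability plays no role. The theorem applies to guarded and bounded-treewidth rule sets, to disjunctive rule sets with decidable entailment, and to any decidable class of rules that may be found later.

Nor is the result tied to conjunctive queries. Bourgaux et al.~\cite{BCKRT21} show that no semi-decidable query language with decidable query answering expresses all decidable homomorphism-closed queries. We can complement this with an upper bound for each such language.

\begin{theorem}\label{thm:lang}
Let $L$ be a recursively enumerable set of names for homomorphism-closed classes of databases over $\Sch$, such that membership is decidable given a database and a name in $L$. There are a single chase-terminating rule set $\Sigma$ and a computable map from names $l\in L$ to Boolean CQs $q_l$ such that a database $\D$ over $\Sch$ belongs to the class named $l$ iff $\Sigma,\D\models q_l$.
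\end{theorem}
\begin{proof}
We may assume $L\ne\emptyset$ and enumerate it as $l_1,l_2,\dots$, possibly with repetitions. Let $\Tch$ consist of one nullary predicate, and let $(\D,q)\in\Ont$ iff $\D$ belongs to the class named $l_{|q|}$. This is a decidable ontology, and item 2 of Theorem~\ref{thm:main} applies.
\end{proof}

For example, there is one terminating rule set over whose chase every Boolean Datalog query on $\Sch$ becomes a CQ. If $L$ has a single name $l$, adding the rule $q_l\to\p{Goal}$ recovers the capture theorem of \cite{BCKRT21}, with a termination proof that also covers databases over the auxiliary predicates.

These are results on expressivity. The chase that we construct is far too large for practical use, even where the translation is polynomial. It remains open which ontologies admit a two-phase program without threading, and whether Theorem~\ref{thm:poly} extends to queries of unbounded arity.

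\end{document}
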